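# CHANGE THE GRAPH, KEEP THE AREA: A SHARP CONSERVATION LAW FOR CONTRASTIVE ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Local contrastive estimators train an energy-based model against a pool of $J$ negatives. Recent work generates the pool from a symmetric graph, chosen to cover several distance scales. We determine how much such design can achieve. We measure a method by its *gain*, the response of its update to a tilt of the data, and call the integral of the gain over the logarithm of the data scale its *area*. For every energy that is a positive isotropic quadratic plus a smooth Lipschitz function, every symmetric graph with the softmax loss has area exactly $\log(J+1)$. We then consider all translation-equivariant black-box methods whose loss gradient is a contrastive divergence update on all such energies. They may make $J$ adaptive queries to the energy and its derivatives. The largest possible area is exactly the harmonic number $H_J<\log(J+1)+0.58$, and a hinge loss with exponential margins attains it on every symmetric graph. Two minimax results hold without equivariance. For isotropic Gaussians with unknown mean and standard deviation in $[1,R]$, the best worst-case gain is asymptotic to $H_J/\log R$ as $R\to\infty$. For product measures on $\{-1,1\}^d$ and $J=2^b-1$, $1\le b\le d$, the best worst-case spectral gap lies between $b/d$ and $(b+0.84)/d$.

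## 1 INTRODUCTION

The likelihood of an energy-based model involves a normalizing constant that is usually unavailable. Noise contrastive estimation (NCE) replaces the likelihood by a classification loss (Gutmann & Hyvärinen, 2010). Its local forms, conditional NCE (CNCE) and energy discrepancy (ED), obtain their negatives by perturbing the data (Ceylan & Gutmann, 2018; Schröder et al., 2023).

The size of the perturbation must suit the scale of the data, which is unknown. Anonymous (2027) address this through the joint geometry of the negatives. They show that any symmetric generation graph yields a consistent softmax loss, and they propose a cyclic graph, GORI-CE, whose negatives lie at many distances. They also show that the loss gradient is a contrastive divergence (CD) update. They leave open more general samplers and the relation to longer-run CD.

These extensions appear to offer much room for improvement. A graph fixes every negative before any energy is evaluated. A general sampler can follow gradients, estimate the local scale, and place each negative in view of the previous ones. With $J$ evaluations it can choose among exponentially many candidates.

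In this paper, we show that this freedom adds very little if the update is to remain the gradient of a loss for every energy. We first prove a conservation law: the gain of a symmetric graph, integrated over all scales, is $\log(J+1)$. Our main theorem then bounds every black-box CD loss with $J$ adaptive queries. For data drawn from the model, replacing that model by one chosen *after seeing the data point* lowers the expected loss by at most
$$H_J=1+\tfrac12+\dots+\tfrac1J .$$
For translation-equivariant methods this bounds the area by $H_J$, and we construct a loss that attains the bound for every $J$ and every dimension. Finally, we derive sharp minimax bounds for Gaussian and binary product targets, together with their statistical consequences.

## 2 PRELIMINARIES AND BACKGROUND

The sample space $\Omega$ is $\mathbb R^d$ or a finite subset of it. On a finite space, $\mathcal U$ is the set of all real functions. On $\mathbb R^d$,
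$$\mathcal U=\{a\|y\|^2+g(y):\ a>0,\ g\text{ smooth and Lipschitz}\}.$$
This class contains the energies of finite Gaussian mixtures with a common isotropic variance, and Softplus networks with a Gaussian base term. Each $U\in\mathcal U$ defines $p_U\propto e^{-U}$. Throughout, $J\ge1$ and logarithms are natural.

**Contrastive divergence.** Let $K_U$ be a $p_U$-invariant Markov kernel. Given a data point $x$, CD draws $Y\sim K_{U_\theta}(x,\cdot)$ and descends along $\nabla_\theta U_\theta(x)-\nabla_\theta U_\theta(Y)$ (Hinton, 2002). For $X\sim p_U$ and $Y\sim K_U(X,\cdot)$, the Dirichlet form and spectral gap are
$$\mathcal E_U(f)=\tfrac12\mathbb E(f(Y)-f(X))^2,\qquad \gamma(U)=\inf_f\frac{\mathcal E_U(f)}{\operatorname{Var}_{p_U}f}.$$

**Symmetric generation graphs.** A generation graph with edge scale $t$ defines a density $Q(x_{1:J}\mid x_0)$ for the negatives (Anonymous, 2027, Section 4). We use two of its properties.

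- The displacements $\delta_j=X_j-X_0$ are independent of $X_0$ and form a nondegenerate centered Gaussian vector with covariance proportional to $t$.
- For a symmetric graph and each $i$, some permutation taking $0$ to $i$ leaves $C(x_0,\dots,x_J):=Q(x_{1:J}\mid x_0)$ unchanged.

Examples are the cycle and the anchor graph of ED, for which $\delta_j\sim\mathcal N(0,2tI)$. The softmax loss is
$$\ell_{\rm soft}(x,U)=\mathbb E\log\Big(1+\sum_{j=1}^Je^{U(x)-U(x+\delta_j)}\Big).\tag{1}$$
Its sampler returns $X_j$, $0\le j\le J$, with probability proportional to $e^{-U(X_j)}$.

## 3 A QUERY FRAMEWORK FOR CONTRASTIVE LOSSES

### 3.1 Conservative samplers

We keep two features of the graph construction: its cost, and the fact that its CD update is a gradient.

**Definition 1 ($J$-query sampler).** A $J$-query sampler is a measurable randomized algorithm with input $x$ and oracle access to $U$. It queries $x$ and at most $J$ further points, chosen adaptively, and returns a queried point. A query at $y$ reveals $U(y)$ and, on $\mathbb R^d$, all derivatives of $U$ at $y$. The resulting kernel $K_U$ must leave $p_U$ invariant for every $U\in\mathcal U$. The sampler is *translation-equivariant* if translating $U$ and $x$ together translates the law of the output.

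A *path* is a family $(U_r)_{a\le r\le b}$ in $\mathcal U$ that is continuous and piecewise $C^1$ in $r$, with $|\dot U_r(y)|\le\text{const}\cdot(1+\|y\|^2)$.

**Definition 2 (Conservative sampler).** A sampler is conservative with loss $\ell$ if, for every $x$ and every path,
$$\ell(x,U_b)-\ell(x,U_a)=\int_a^b\big[\dot U_r(x)-(K_{U_r}\dot U_r)(x)\big]\,dr,\tag{2}$$
with an absolutely convergent right side.

Thus, in every parametric model, the expected CD update is $\nabla_\theta\ell(x,U_\theta)$. The definition covers CNCE and ranking NCE (Olmin et al., 2024), as well as every symmetric generation graph. It does not require the queries to be local, Gaussian or symmetric. It also fixes the normalization of the loss, since $K_U(x,\cdot)$ is a probability measure.

### 3.2 Gain and area

In the location model $U(\cdot-\theta)$ on $\mathbb R^d$, CD moves $\theta$ along $\nabla U(X)-\nabla U(Y)$. Tilt the data density by $e^{\langle\epsilon,x\rangle}$, differentiate the mean update at $\epsilon=0$, and take the trace. The result is the *gain*
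$$\Gamma(U):=\mathbb E\langle X,\nabla U(X)-\nabla U(Y)\rangle=\mathbb E\langle\nabla U(Y),Y-X\rangle.\tag{3}$$
Here $X\sim p_U$, and the second equality holds because $Y\sim p_U$ too.

Maximum likelihood has gain $d$, by integration by parts. Hence $\Gamma/d$ is the fraction of the likelihood response that a method retains. For $p_U=\mathcal N(\mu,\sigma^2I)$,
$$\Gamma(U)=\frac{\mathbb E\|Y-X\|^2}{2\sigma^2}.\tag{4}$$

For a shape $U\in\mathcal U$, write $U^\sigma=U(\cdot/\sigma)$. The *area* of a sampler is
$$\mathcal A(U):=\lim_{a\downarrow0,\ b\uparrow\infty}\int_a^b\Gamma(U^\sigma)\,\frac{d\sigma}{\sigma},$$
when the limit exists.

## 4 CONSERVATION AS A LIMIT ON NEGATIVE SAMPLING

### 4.1 Every symmetric graph has the same area

**Theorem 3 (Conservation of area).** *For every symmetric generation graph with $J$ negatives, every edge scale, every dimension and every $U\in\mathcal U$, the softmax sampler has $\mathcal A(U)=\log(J+1)$.*

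The proof is in Appendix B. Whatever gain the cycle has over the anchor at some scales, it gives up exactly the same amount at the others. This trade can be useful when the scale is unknown, so the theorem is consistent with the experiments of Anonymous (2027).

### 4.2 The harmonic budget

The constant in Theorem 3 is the value of the softmax loss when all candidates have equal energy. An adaptive sampler has no fixed pool, and its loss may depend on the energy at far more than $J$ points. Nevertheless, a bound of nearly the same size holds.

**Theorem 4 (Harmonic budget).** *Consider a conservative $J$-query sampler on a finite space or on $\mathbb R^d$. Let $U\in\mathcal U$ and $X\sim p_U$. Let $V$ be a random element of $\mathcal U$, depending on $X$ in any way. Then*
$$\mathbb E\big[(\ell(X,U)-\ell(X,V))_+\big]\le H_J.$$

The proof is in Appendix A. We erase small regions of the space at independent exponential times by raising their energy, sparing the region of $X$. The loss falls at a rate proportional to the probability flow into erased regions. By invariance, this equals the flow out of them. A run that starts in an erased region can leave only by finding a surviving one. At time $s$, it does so with probability at most $1-(1-e^{-s})^J$, however it adapts. The integral of this function is $H_J$.

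**Theorem 5 (Area bound).** *Every translation-equivariant conservative $J$-query sampler on $\mathbb R^d$ satisfies*
$$\int_a^b\Gamma(U^\sigma)\,\frac{d\sigma}{\sigma}\le H_J\qquad\text{for all }U\in\mathcal U,\ 0<a<b<\infty.$$

Since $H_J-\log(J+1)$ increases to Euler's constant, no such sampler exceeds the area of a symmetric graph by $0.58$.

## 5 THE EXPONENTIAL-MARGIN LOSS

### 5.1 A construction that attains the bound

The remaining area can be obtained by changing the loss alone. With $\varepsilon_1,\dots,\varepsilon_J$ independent standard exponentials, define
$$\ell_{\rm exp}(x,U)=\mathbb E\max_{1\le j\le J}\big(U(x)-U(x+\delta_j)+\varepsilon_j\big)_+.\tag{5}$$

> **Algorithm 1: Exponential-margin loss for one data point**
>
> **Input:** data point $x$, symmetric generation graph, energy $U$
>
> 1. Set $X_0=x$ and draw $X_{1:J}\sim Q(\cdot\mid x)$.
> 2. Set $\varepsilon_0=0$ and draw $\varepsilon_1,\dots,\varepsilon_J\sim\mathrm{Exp}(1)$ independently.
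> 3. Let $k$ minimize $U(X_j)-\varepsilon_j$ over $0\le j\le J$.
> 4. Return the sample $Y=X_k$ and the loss $U(x)-U(X_k)+\varepsilon_k$.

**Theorem 6 (The bound is attained).** *On every symmetric generation graph with $J$ negatives, Algorithm 1 is a translation-equivariant conservative $J$-query sampler with loss (5). It has $\mathcal A(U)=H_J$ for every $U\in\mathcal U$. Consequently, the constants in Theorems 4 and 5 cannot be lowered.*

For $J=1$ the algorithm is random-walk Metropolis, with area $1$ against $\log2$ for CNCE. For $J=19$, the two areas are about $3.55$ and $3.00$.

### 5.2 Comparison with longer-run CD

Theorem 5 needs conservativeness. For $J\le d$, apply a one-dimensional Gaussian Metropolis step to each of the first $J$ coordinates in turn. This is a translation-equivariant $J$-query sampler. On isotropic Gaussians the gain (4) adds over coordinates, and each coordinate contributes area $H_1=1$ by Theorem 6. The total area is $J$.

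## 6 MINIMAX CONSEQUENCES

No result in this section assumes translation equivariance. The proofs are in Appendices C and D.

### 6.1 Gaussian data of unknown scale

For $R>1$, the *worst-case gain* of a sampler is the infimum of $\Gamma(U)$ over energies with $p_U=\mathcal N(\mu,\sigma^2I)$, $\mu\in\mathbb R^d$ and $1\le\sigma\le R$. Let $\Gamma^*(J,d,R)$ be its supremum over conservative $J$-query samplers.

**Theorem 7 (The cost of an unknown scale).**

1. *For all $J,d$ and $R>1$, $\Gamma^*(J,d,R)\le H_J/\log R$.*
2. *For fixed $J$ and $d$, $\lim_{R\to\infty}\Gamma^*(J,d,R)\log R=H_J$.*
3. *If $\log(J+1)\le d$, the anchor softmax with a suitable random edge scale has worst-case gain at least $\log(J+1)/(2\log R+12)$.*

Thus, for $R\ge2$ and $\log(J+1)\le d$, ED with a random scale is within a universal factor of every adaptive conservative method.

### 6.2 Binary product measures

On $\Omega=\{-1,1\}^d$, let $\gamma_*$ be the infimum of $\gamma(U)$ over affine energies, which give product measures. Call a sampler *$\eta$-conservative* if, for some $\ell$, the two sides of (2) always differ by at most $\eta\int\operatorname{osc}(\dot U_r)\,dr$. Here $\operatorname{osc}f=\max f-\min f$. This allows the update to differ from a gradient by $\eta$ in total variation.

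**Theorem 8 (Sharp and stable bound on the cube).**

1. *Every conservative $J$-query sampler has $\gamma_*\le H_J/(d\log2)$.*
2. *If $J=2^b-1$ with $1\le b\le d$, this bound is less than $(b+0.84)/d$. The softmax over a random $b$-dimensional subcube through $x$ has $\gamma_*=b/d$.*
3. *Every $\eta$-conservative $J$-query sampler has $\gamma_*\le13H_J/d+140\eta$. Conversely, for $J\ge d$ and $0\le\eta\le1$, some such sampler has $\gamma_*\ge\eta+(1-\eta)b/d$, where $b=\min\{d,\lfloor\log_2(J+1)\rfloor\}$.*

The subcube softmax is block pseudolikelihood. In this sense, all adaptive conservative refinements of it are worth less than one extra coordinate in the block.

### 6.3 Statistical efficiency

Consider the model $U+\theta f$ at $\theta=0$. The efficiency of an unbiased estimating function, relative to maximum likelihood, is its squared correlation with the score (Godambe, 1960). Using one transition per observation, or averaging over infinitely many, gives respectively
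$$\mathrm{eff}_1(f)=\frac{\mathcal E_U(f)}{2\operatorname{Var}f},\qquad \mathrm{eff}_\infty(f)=\frac{\mathcal E_U(f)^2}{\operatorname{Var}f\;\|f-K_Uf\|_{L^2(p_U)}^2}.$$
Rao–Blackwellization and any finite number of redraws give values between these two.

**Corollary 9.** *For every conservative $J$-query sampler on $\mathbb R^d$, there is an energy with $p_U=\mathcal N(\mu,\sigma^2I)$ and $1\le\sigma\le2$ at which:*

1. *some coordinate function $f$ has $\mathrm{eff}_1(f)\le H_J/d$;*
2. *if $\alpha=\Pr(Y\ne X)>0$, then $\inf_f\mathrm{eff}_\infty(f)\le6H_J/(\alpha d)$, where $f$ ranges over smooth Lipschitz functions.*

Hence a method that moves with probability bounded below needs $J=e^{\Omega(d)}$ queries to have constant efficiency in all these models.

## 7 RELATED WORK

**Losses whose gradient is a CD update.** Asuncion et al. (2010) relate blocked CD to composite likelihood. Olmin et al. (2024) identify CNCE and ranking NCE with CD, and propose the Metropolis variant that is our case $J=1$. Anonymous (2027), the closest work, extend the identification to symmetric graphs. Sutskever & Tieleman (2010) show that the usual CD update for restricted Boltzmann machines is not a gradient. These results concern particular kernels, whereas ours optimize over all conservative ones. Yair & Michaeli (2021) derive CD from a loss in which the kernel is frozen during differentiation, which does not give (2). Glaser et al. (2024) prove statistical guarantees for CD under a spectral condition, without requiring a loss.

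**Limits of multiple proposals.** Selection from a pool goes back at least to Tjelmeland (2004). Pozza & Zanella (2024) prove a gap bound of order $\kappa(\log J+\log d)^2/d$ for strongly log-concave targets with condition number $\kappa$. Their proposals are isotropic Gaussian and nonadaptive, and their selection rule is any reversible one. Our bounds require a loss and are worst-case over a family of targets. In return, they allow arbitrary adaptive proposals and derivative queries, and they identify the exact constant.

**Information bounds and area theorems.** The ceiling $\log(J+1)$ is familiar for InfoNCE (van den Oord et al., 2018). McAllester & Stratos (2020) prove a related limit for sample-based bounds on mutual information. Neither treats adaptive access to an energy. Lemma 13 adapts the I–MMSE identity (Guo et al., 2005) to an arbitrary invariant kernel, along the posteriors used in stochastic localization (Eldan, 2013). The word "area" comes from the erasure-channel area theorem of coding theory (Ashikhmin et al., 2004).

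**Exponential perturbations.** Maximizing exponentially perturbed scores is the permute-and-flip mechanism of differential privacy (McKenna & Sheldon, 2020; Ding et al., 2021). Algorithm 1 leaves the data point unperturbed, which makes the rule satisfy detailed balance.

## 8 CONCLUSION

The choice of symmetric graph distributes a fixed area $\log(J+1)$ across scales. Among translation-equivariant conservative methods with $J$ adaptive queries, the exact maximum is $H_J$, and a nonadaptive hinge loss reaches it.

These conclusions have limits. They concern one black-box rule that is valid for all energies in $\mathcal U$. They do not cover persistent chains, learned samplers, methods that exploit the form of the model, or losses whose gradients are not CD updates. The larger area of Algorithm 1 need not give a smaller variance than the Rao–Blackwellized softmax, and we make no empirical claim for it. We do not know whether the factor $1/\alpha$ in Corollary 9 can be removed.

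## A PROOF OF THE HARMONIC BUDGET

### A.1 Monotonicity of the loss

**Lemma 10.** *Let the sampler be conservative, let $V,V'\in\mathcal U$, and put $f=V-V'$. If $f(y)-f(x)\le\epsilon$ for all $y$, then $\ell(x,V)\ge\ell(x,V')-\epsilon$.*

*Proof.* The set $\mathcal U$ is convex. On the segment from $V'$ to $V$, parametrized by $[0,1]$, the integrand in (2) is $f(x)-Kf(x)\ge-\epsilon$. □

### A.2 The erasure path

Fix $U\in\mathcal U$ and $\lambda\ge2$, and write $p=p_U$. On $\mathbb R^d$, choose:

- a closed cube $B$, divided up to boundaries into finitely many congruent open cubes $O_c$, the *cells*;
- closed cubes $C_c\subset O_c$, the *cores*;
- smooth $b_c:\mathbb R^d\to[0,1]$, compactly supported in $O_c$ and equal to $1$ on $C_c$;
- a smooth $\psi\ge1$, equal to $1$ on $B$ and to $\|y\|^2$ outside a compact set.

Put $N=\Omega\setminus\bigcup_cC_c$. On a finite space, take cells and cores to be the singletons, $b_c$ their indicators, $\psi=1$ and $B=\Omega$. Then $N$ is empty.

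Give the cells independent $\mathrm{Exp}(1)$ lifetimes $\tau_c$, and define
$$h_s=\lambda\Big(s\psi-\sum_c\min(s,\tau_c)\,b_c\Big),\qquad \dot h_s=\lambda\Big(\psi-\sum_{c:\tau_c>s}b_c\Big).$$
Both functions are nonnegative, and $U+h_s\in\mathcal U$. On $C_c$ we have $h_s=\lambda(s-\tau_c)_+$. Let $h_s^c$ be the same function with $\tau_c$ replaced by $\infty$. For $x\in C_c$, set
$$A_T(x)=\int_0^T\big(K_{U+h_s^c}\,\dot h_s^c\big)(x)\,ds\ \ge0,$$
and set $A_T=0$ on $N$. Since $\dot h_s^c$ vanishes on $C_c$, a conservative sampler satisfies
$$A_T(x)=\ell(x,U)-\ell(x,U+h_T^c),\qquad x\in C_c.\tag{6}$$

**Lemma 11 (Erasure bound).** *Let $X\sim p$ be independent of the lifetimes. For every $J$-query sampler, conservative or not,*
$$\mathbb EA_T(X)\le\frac{\lambda}{\lambda-1}H_J+4\,p(\Omega\setminus B)+2\lambda e^T\,p(N\cap B).$$

*Proof.* Fix $s$ and write $K=K_{U+h_s}$. Call a cell alive if $\tau_c>s$, and dead otherwise. Let $L$ and $D$ be the unions of the alive and dead cores.

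**Part 1: Reversing the flow.** The measure $\nu=e^{-h_s}p$ is $K$-invariant and agrees with $p$ on $L$. When $c$ is alive, $h_s=h_s^c$ and $\dot h_s=\dot h_s^c$. This event has probability $e^{-s}$ and is independent of $h^c$. Therefore $\mathbb EA_T(X)=\int_0^Ta(s)\,ds$, where
$$a(s)=e^s\,\mathbb E\int_LK\dot h_s\,d\nu.$$

Write $F(S,S')=\int_SK(x,S')\,\nu(dx)$. The function $\dot h_s$ equals $0$ on $L$ and $\lambda$ on $D$, so invariance gives
$$\int_LK\dot h_s\,d\nu\le\lambda F(L,D)+\int_N\dot h_s\,d\nu.$$
Invariance also balances the flows into and out of $L$:
$$F(L,D)\le F(L,\Omega\setminus L)=F(\Omega\setminus L,L)\le F(D,L)+\nu(N).$$
Hence
$$a(s)\le\lambda e^s\,\mathbb EF(D,L)+e^s\,\mathbb E\int_N(\lambda+\dot h_s)e^{-h_s}\,dp.\tag{7}$$

**Part 2: Counting queries.** Start the sampler at $z\in C_c$, and condition on a value $\tau_c\le s$. The $b_{c'}$ have compact supports in disjoint open cells. So the answer to any query, including all derivatives, depends only on the lifetime of the cell containing the query, if there is one.

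Reveal each lifetime when its cell is first queried. Given the past, a newly queried cell is dead with probability $1-e^{-s}$. At most $J$ new cells are queried, and the output can lie in $L$ only if one of them is alive. Thus
$$\mathbb E[K(z,L)\mid\tau_c]\le1-(1-e^{-s})^J.$$
The expected weight of the starting point satisfies
$$\mathbb E\big[\mathbf 1_{\{\tau_c\le s\}}e^{-h_s(z)}\big]=\int_0^se^{-u}e^{-\lambda(s-u)}\,du\le\frac{e^{-s}}{\lambda-1}.$$
Integrating over $z$, the first term of (7) is at most
$$\frac{\lambda}{\lambda-1}\big[1-(1-e^{-s})^J\big].$$
The substitution $v=1-e^{-s}$ gives
$$\int_0^\infty\big[1-(1-e^{-s})^J\big]ds=\int_0^1\frac{1-v^J}{1-v}\,dv=H_J.\tag{8}$$

**Part 3: The remainder.** Outside $B$ we have $h_s=\lambda s\psi$, and
$$\int_0^\infty e^s(\lambda+\lambda\psi)e^{-\lambda s\psi}\,ds\le\frac{2\lambda\psi}{\lambda\psi-1}\le4.$$
On $N\cap B$ we have $(\lambda+\dot h_s)e^{-h_s}\le2\lambda$. Integrating the second term of (7) over $[0,T]$ gives the two remaining terms. □

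### A.3 Proof of Theorem 4

Take the lifetimes independent of $(X,V)$, and put $f=V-U-(V-U)(X)$. Fix $\lambda\ge2$ and $\epsilon>0$. Make the following choices in order. On a finite space only the third is needed.

1. Choose $B$ with $p(\Omega\setminus B)\le\epsilon$, and then $\psi$. Since $f$ grows at most quadratically, $M=\sup f/\psi$ is finite.
2. Choose the cells so small that, with probability at least $1-\epsilon$, we have $f\le\epsilon$ within one cell diameter of $X$. This is possible because $f$ is continuous and $f(X)=0$.
3. Choose $T$ so that, with probability at least $1-\epsilon$, both $M\le T$ and $\max_c\tau_c\le T/2$.
4. Choose the cores so large that $2\lambda e^Tp(N\cap B)\le\epsilon$.

With probability at least $1-4\epsilon$, the events in steps 2 and 3 hold and $X$ lies in some core $C_c$. Assume this. Outside $O_c$,
$$h_T^c\ge\lambda(T\psi-T/2)\ge T\psi\ge f.$$
Inside $O_c$, we have $h_T^c\ge0\ge f-\epsilon$. Moreover $h_T^c(X)=f(X)=0$. Lemma 10 and (6) now give
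$$\Delta:=(\ell(X,U)-\ell(X,V))_+\le A_T(X)+\epsilon.$$
By Lemma 11, for every $n>0$,
$$\mathbb E\min(\Delta,n)\le\frac{\lambda}{\lambda-1}H_J+6\epsilon+4\epsilon n.$$
Let $\epsilon\to0$, then $n\to\infty$, then $\lambda\to\infty$. □

## B PROOFS OF THE AREA THEOREMS

### B.1 The two pool samplers are conservative

Fix a pool $\mathbf x=(x_0,\dots,x_J)$ and put $w_j=e^{-U(x_j)}$. Let $a_{ij}$ be the probability of returning index $j$ when index $i$ is treated as the data point. For the softmax, $a_{ij}=w_j/\sum_lw_l$, so $w_ia_{ij}$ is symmetric in $i$ and $j$.

Algorithm 1 assigns the number $1/w_i$ to index $i$, and the number $e^{-\varepsilon_j}/w_j$ to each $j\ne i$. It returns the index with the smallest number. The latter numbers are independent and uniform on $(0,1/w_j)$. Hence, for $j\ne i$,
$$w_ia_{ij}=w_iw_j\int_0^{1/\max_lw_l}\prod_{l\ne i,j}(1-uw_l)\,du,$$
which is again symmetric. In both cases $\sum_ip_U(x_i)a_{ij}=p_U(x_j)$.

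Both rules commute with relabeling. For bounded $\varphi$, change variables by each of the $J+1$ permutations preserving $C$, and average:
$$\begin{aligned}\mathbb E\varphi(Y)&=\frac1{J+1}\int C(\mathbf x)\sum_{i,j}p_U(x_i)a_{ij}\varphi(x_j)\,d\mathbf x\\&=\frac1{J+1}\sum_j\int C(\mathbf x)p_U(x_j)\varphi(x_j)\,d\mathbf x=\mathbb E\varphi(X).\end{aligned}$$
This proves invariance.

Along a path, the expression inside the expectation in (1) has derivative $\dot U_r(x)-\sum_ja_{0j}\dot U_r(X_j)$. The expression in (5) is Lipschitz in $r$. Its derivative is $\dot U_r(x)-\dot U_r(Y)$ unless there is a tie, and ties have probability zero for each $r$. The displacements have second moments, so Fubini's theorem gives (2) in both cases. Translation equivariance is immediate.

### B.2 Dilation about the data point

**Lemma 12.** *Consider a translation-equivariant conservative sampler, and let $0<a<b$. Let $\xi\sim p_U$, $X=b\xi$, and $V_\sigma(y)=U(\xi+(y-X)/\sigma)$. Then*
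$$\int_a^b\Gamma(U^\sigma)\,\frac{d\sigma}{\sigma}=\mathbb E[\ell(X,V_b)-\ell(X,V_a)].$$

*Proof.* We have $\sigma\,\partial_\sigma V_\sigma(y)=-\langle\nabla V_\sigma(y),y-X\rangle$, which vanishes at $X$. With $Y\sim K_{V_\sigma}(X,\cdot)$, Eq. (2) gives
$$\ell(X,V_b)-\ell(X,V_a)=\int_a^b\mathbb E\big[\langle\nabla V_\sigma(Y),Y-X\rangle\mid X\big]\frac{d\sigma}{\sigma}.$$
The pair $(V_\sigma,X)$ is a translate of $(U^\sigma,\sigma\xi)$, and $\sigma\xi\sim p_{U^\sigma}$. By equivariance and (3), the inner product has mean $\Gamma(U^\sigma)$. By invariance and Cauchy–Schwarz, its absolute mean is at most $2(\mathbb E\|\nabla U(\xi)\|^2\,\mathbb E\|\xi\|^2)^{1/2}$. Fubini's theorem therefore applies. □

**Proof of Theorem 5.** In Lemma 12, $V_b=U^b$ and $X\sim p_{U^b}$. Apply Theorem 4 with $V=V_a$. □

**Proof of Theorems 3 and 6.** For either pool loss, put $\Lambda(\sigma)=\mathbb E\,\ell(\sigma\xi,U^\sigma)$. The losses are translation-invariant, so Lemma 12 reads
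$$\int_a^b\Gamma(U^\sigma)\,\frac{d\sigma}{\sigma}=\Lambda(b)-\Lambda(a).\tag{9}$$
The energy differences entering $\Lambda(\sigma)$ are $U(\xi)-U(\xi+\delta_j/\sigma)$. They are bounded above by the integrable variable $U(\xi)-\inf U$. They tend to $0$ as $\sigma\to\infty$. They tend to $-\infty$ as $\sigma\to0$, since $\delta_j\ne0$ almost surely.

Both losses are nonnegative, so dominated convergence gives $\Lambda(0+)=0$. It also gives $\Lambda(\infty)=\log(J+1)$ for (1). For (5), it gives $\Lambda(\infty)=\mathbb E\max_j\varepsilon_j$, which equals $H_J$ by (8). □

## C PROOFS OF THE MINIMAX BOUNDS

### C.1 A path of posteriors

Let $X\sim p_U$ and $Z\sim\mathcal N(0,I)$ be independent. For $r\ge0$, put
$$W_r=rX+Z,\qquad U_r(y)=U(y)+\tfrac{r^2}2\|y\|^2-r\langle W_r,y\rangle.$$
By Bayes' rule, $p_{U_r}$ is the law of $X$ given $W_r$. Write $\mathcal D(V)=\sum_{i=1}^d\mathcal E_V(y_i)$, which is half the expected squared jump at energy $V$.

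**Lemma 13.** *For every sampler and every $\rho>0$,*
$$\mathbb E\int_0^\rho\big[(K_{U_r}\dot U_r)(X)-\dot U_r(X)\big]dr=\int_0^\rho r\,\mathbb E\mathcal D(U_r)\,dr.$$
*In particular, a conservative $J$-query sampler satisfies*
$$\int_0^\infty r\,\mathbb E\mathcal D(U_r)\,dr\le H_J.\tag{10}$$

*Proof.* Differentiating with $X$ and $Z$ fixed gives
$$\dot U_r(y)=r\|y\|^2-\langle W_r,y\rangle-r\langle X,y\rangle.$$
Let $Y\sim K_{U_r}(X,\cdot)$. Given $W_r$, the points $X$ and $Y$ have the same law. The first two terms therefore cancel in expectation, and
$$\mathbb E[\dot U_r(Y)-\dot U_r(X)]=-r\,\mathbb E\langle X,Y-X\rangle=\tfrac r2\,\mathbb E\|Y-X\|^2.$$
Both points have marginal law $p_U$, whose finite second moment justifies Fubini's theorem. For a conservative sampler, the left side of the identity is $\mathbb E[\ell(X,U)-\ell(X,U_\rho)]$. Theorem 4 then gives (10). □

### C.2 Proof of Theorem 7

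**Part 1.** Take $U=\|y\|^2/(2R^2)$. Then $p_{U_r}$ is an isotropic Gaussian with $\sigma^{-2}=R^{-2}+r^2$. We have $r\,dr=-\sigma^{-3}d\sigma$, and $\mathcal D=\sigma^2\Gamma$ by (4). Hence (10) implies
$$\int_1^R\mathbb E\,\Gamma(U_{r(\sigma)})\,\frac{d\sigma}{\sigma}\le H_J.\tag{11}$$
So some Gaussian in the family has gain at most $H_J/\log R$.

**Part 2.** Take either pool sampler, and let $\Lambda$ be as in (9) for $U=\|y\|^2/2$ and $t=1$. At a general edge scale, the gain on $\mathcal N(\mu,\sigma^2I)$ is nonnegative and depends only on $\sigma/\sqrt t$.

Given $a<b$, draw $\log\sqrt t$ uniformly from $[-\log b,\log R-\log a]$. The mixture is a conservative $J$-query sampler, with the averaged loss. For each $\sigma\in[1,R]$, the range of $\sigma/\sqrt t$ contains $[a,b]$. By (9), the worst-case gain is at least
$$\frac{\Lambda(b)-\Lambda(a)}{\log R+\log(b/a)}.\tag{12}$$
For Algorithm 1, the numerator can be made arbitrarily close to $H_J$ with $a,b$ independent of $R$. Let $R\to\infty$.

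**Part 3.** Use the anchor softmax, so that $\delta_j\sim\mathcal N(0,2I)$. Put
$$m=J+1,\qquad b^2=\frac{4d}{\log m},\qquad a^2=\frac{d}{2e^8\log m}.$$
The energy differences $\Delta_j=(\|\xi\|^2-\|\xi+\delta_j/\sigma\|^2)/2$ satisfy
$$\mathbb E\Delta_j=-\frac d{\sigma^2},\qquad \mathbb Ee^{\Delta_j/2}=\mathbb Ee^{-\|\delta_j\|^2/(8\sigma^2)}=\Big(1+\frac1{2\sigma^2}\Big)^{-d/2}.$$
Jensen's inequality gives $\Lambda(b)\ge\log m-d/b^2=\frac34\log m$.

For the other endpoint, use $\log(1+\sum_je^{\Delta_j})\le2\sum_je^{\Delta_j/2}$. With $v=(\log m)/d\le1$, convexity gives $1+e^8v\ge e^{8v}$. Therefore
$$\Lambda(a)\le2J(1+e^8v)^{-d/2}\le2Jm^{-4}\le\tfrac18\le\tfrac14\log m.$$
Finally, $\log(b/a)=4+\frac12\log8<6$. Substitute in (12). □

### C.3 Proof of Theorem 8

Take $U=0$. Since $\|y\|^2=d$ on the cube, each $U_r$ is affine. Thus
$$\mathcal D(U_r)\ge\gamma_*\sum_i\operatorname{Var}(X_i\mid W_r).\tag{13}$$

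**Part 1.** Apply the identity of Lemma 13 to exact sampling, whose loss is $-\log p_U(x)$. This gives the I–MMSE formula
$$\int_0^\infty r\,\mathbb E\sum_i\operatorname{Var}(X_i\mid W_r)\,dr=\lim_{\rho\to\infty}I(X;W_\rho)=d\log2.$$
Together with (10) and (13), it yields $\gamma_*d\log2\le H_J$.

**Part 2.** The numerical claim follows from $H_J<\log(J+1)+0.58$. The subcube sampler chooses $b$ coordinates uniformly and resamples them from their conditional law. It uses $2^b-1$ queries, and its loss is the averaged conditional negative log-likelihood.

Under a product measure, the functions $\prod_{i\in S}(y_i-\mathbb Ey_i)$ form an orthogonal eigenbasis of $I-K$. The eigenvalue is the probability that the chosen block meets $S$. Its minimum over nonempty $S$ is $b/d$.

**Part 3.** Call $\int\operatorname{osc}(\dot U_r)\,dr$ the length of a path. Use the erasure construction with $\lambda=2$, and put
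$$M=d+\|Z\|_1,\qquad T=M+\max_c\tau_c,\qquad h=h_T^X.$$
Then $h(X)=0$, and $2M\le h\le2T$ elsewhere. Consider three paths.

- The posterior path from $0$ to $U_1$ has length $\int_0^12\|2rX+Z\|_1\,dr\le2M$. In particular, $\operatorname{osc}U_1\le2M$.
- The erasure path from $0$ to $h$ has length at most $2T$.
- The segment from $h$ to $U_1$ has length at most $2M+2T$. Since $U_1-h$ is maximal at $X$, the integrand of (2) at $x=X$ is nonnegative on this segment.

Apply $\eta$-conservativeness to each path. The loss values cancel, leaving
$$\int_0^1\big[(K_{U_r}\dot U_r)(X)-\dot U_r(X)\big]dr\le A_\infty(X)+4\eta(M+T).$$
Lemma 11 and monotone convergence give $\mathbb EA_\infty(X)\le2H_J$. Also $\mathbb EM\le1.8d$ and $\mathbb E\max_c\tau_c=H_{2^d}\le1.7d$. By Lemma 13,
$$\int_0^1r\,\mathbb E\mathcal D(U_r)\,dr\le2H_J+22\eta d.$$

Let $q=\Pr(X_i=1\mid W_r)$, and let $\Phi$ be the standard normal distribution function. Then
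$$\mathbb E\operatorname{Var}(X_i\mid W_r)=\mathbb E\,4q(1-q)\ge2\,\mathbb E\min(q,1-q)=2\Phi(-r).$$
By (13), the last integral is at least $\Phi(-1)\gamma_*d\ge0.158\,\gamma_*d$. This proves the upper bound.

For the converse, run a full Gibbs sweep with probability $\eta$, and the subcube sampler otherwise. A sweep uses $d$ queries and samples product measures exactly, so the gap is $\eta+(1-\eta)b/d$. Since $|f(x)-Kf(x)|\le\operatorname{osc}f$ for any kernel, the mixture is $\eta$-conservative with $(1-\eta)$ times the subcube loss. □

## D PROOF OF THE EFFICIENCY BOUND

*Proof of Corollary 9.* By (11) with $R=2$, some Gaussian energy with $1\le\sigma\le2$ has $g:=\Gamma(U)/d\le H_J/(d\log2)$. By (4), some normalized coordinate $u=(y_i-\mu_i)/\sigma$ has $\mathcal E_U(u)\le g$. Thus $\mathrm{eff}_1(u)\le g/2\le H_J/d$.

Now suppose $\alpha>0$, so that $g>0$. Work in $L^2(p_U)$ with $\mathcal L=I-K_U$, so that $\mathcal E_U(f)=\langle f,\mathcal Lf\rangle$. Let
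$$v_n(y)=\sqrt2\cos(n\,\omega^\top y+\vartheta),$$
where $\omega\sim\mathcal N(0,I)$ and $\vartheta$ is independent and uniform on $[0,2\pi]$. Then
$$\mathbb E\,v_n(x)v_n(y)=e^{-n^2\|x-y\|^2/2}\longrightarrow\mathbf 1_{\{x=y\}}.$$
Hence $\mathbb E\,\mathcal E_U(v_n)\to\alpha$. Since $p_U$ has no atoms, also $\mathbb E\langle v_n,\varphi\rangle^2\to0$ for every fixed $\varphi\in L^2(p_U)$. The Riemann–Lebesgue lemma gives $\|v_n\|\to1$ almost surely.

Because $0\le\mathcal E_U(v_n)\le4$, we can select deterministic realizations along a subsequence such that
$$\|v_n\|\to1,\qquad\mathcal E_U(v_n)\to\alpha'\ge\alpha,\qquad\langle v_n,\varphi\rangle\to0\quad\text{for }\varphi\in\{1,u,\mathcal Lu,\mathcal L^*u\}.$$
Put $f_n=u+\beta v_n$ with $\beta=\sqrt{g/\alpha'}$. These functions are smooth and Lipschitz. They satisfy $\operatorname{Var}f_n\to1+\beta^2$ and $\mathcal E_U(f_n)\to\mathcal E_U(u)+g\le2g$. Moreover,
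$$\|\mathcal Lf_n\|\ge\frac{\langle\mathcal Lf_n,v_n\rangle}{\|v_n\|}\longrightarrow\beta\alpha'.$$
Consequently,
$$\limsup_n\mathrm{eff}_\infty(f_n)\le\frac{4g^2}{\beta^2\alpha'^2}=\frac{4g}{\alpha'}\le\frac{6H_J}{\alpha d}.\qquad\square$$
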